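# The Length of the Smoothing Path in Minimum-Support Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution of a polyhedral concave program with the fewest nonzero components can be obtained by minimizing $\sum_j\phi(\alpha|x_j|)$ over the solution set, where $\phi(t)=1-\exp(-t)$ and $\alpha$ is large. We ask how many points can be the unique global minimizer as $\alpha$ varies. We answer this, up to a polynomial factor, for every continuous concave approximation $\phi$ of the step function that is twice continuously differentiable outside a finite set. There are only two cases. If $\phi$ is a piecewise linear function of a power $t^p$, the number is bounded by a polynomial in the number $n$ of variables, whatever the constraints. For every other $\phi$, the exponential included, the worst-case number has order between $2^n/n^2$ and $2^n/\sqrt n$ for linear equations. For nonnegative solutions of linear equations, and for monotone linear complementarity problems, its order is between $\rho^n/n^2$ and $\rho^n/\sqrt n$, where $\rho$ is the golden ratio. In this second case, every simple polytope with $N$ facets also has an affine copy in $N^2+2N$ nonnegative variables on which each vertex is in turn the unique minimizer.

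## 1 Introduction

Sparse solutions of mathematical programs are commonly sought by replacing the count of nonzero components with a concave approximation. Consider the problem

$$\min_{x\in S}\ f(x), \tag{1}$$

where $S\subset R^n$ is a nonempty polyhedral set and $f$ is concave on $R^n$ and bounded below on $S$. Mangasarian [11] obtains a minimum-support solution of (1) from the penalty problem

$$\min_{x\in S}\ f(x)+\beta F_\alpha(x),\qquad F_\alpha(x):=\sum_{j=1}^n\phi(\alpha|x_j|), \tag{2}$$

with $\phi(t)=1-\exp(-t)$, a small $\beta>0$ and a large finite $\alpha$. His argument is that the minimum is always attained in a fixed finite set of vertices, so that one of them is optimal along a sequence $\alpha\to\infty$. Similar exactness results hold for other approximations [15, 6].

A suitable $\alpha$ is not known in advance, and in practice it is tuned or gradually increased [10]. This raises two questions. How many of the vertices can actually occur as $\alpha$ varies? Can another choice of $\phi$ reduce their number?

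We call $\phi:[0,\infty)\to[0,1]$ a *smoothing function* if it is continuous and concave, $\phi(0)=0$, $\phi(t)\to1$ as $t\to\infty$, and $\phi$ is twice continuously differentiable on $(0,\infty)$ outside a finite set. We say that it is of *power type* if

$$\phi(t)=\min_{1\le k\le\nu}\ (\gamma_k+\sigma_kt^p) \tag{3}$$

for some $p\in(0,1]$ and some constants $\gamma_k,\sigma_k$. The capped functions $\min\{t,1\}$ and $\min\{t^p,1\}$ are of power type. The functions $1-\exp(-t)$, $t/(1+t)$ and $\frac2\pi\arctan t$ are not, and neither are the normalized SCAD and MCP penalties [5, 18].

For small $\beta$, problem (2) amounts to minimizing $F_\alpha$ over the solution set of (1) (Lemma 2.1). We therefore define the *smoothing path* of a set $X\subset R^n$ as

$$\Pi(X):=\{x\mid x\text{ is the unique minimizer of }F_\alpha\text{ on }X\text{ for some }\alpha>0\}.$$

Let $L(n)$ be the largest size of $\Pi(X)$ over all sets $X=\{x\in R^n\mid Ax=b\}$. Let $L_+(n)$ be the largest size over all sets $X=\{x\in R^n\mid Ax=b,\ x\ge0\}$.

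Our principal result, Theorem 3.5, is a dichotomy. For a smoothing function of power type, both quantities are polynomially bounded. For every other smoothing function,

$$L(n)=2^n\,n^{-\Theta(1)},\qquad L_+(n)=\rho^n\,n^{-\Theta(1)},\qquad \rho=\frac{1+\sqrt5}2 .$$

The lower bounds are within a factor $O(n^{3/2})$ of the largest possible numbers of basic solutions and of vertices, respectively. For the exponential, then, the worst-case count of candidates in [11] can be improved by at most this factor, and following the global minimizer exactly can require listing nearly as many points as complete enumeration.

Exponentially long paths are known for convex problems. Deformed cubes give parametric linear programs with $n$ inequalities and about $2^{n/2}$ optimal vertices [14, 1], and they have been adapted to support vector machines [8]. The closest analogue of our result is the theorem of Mairal and Yu [9] that the Lasso path has $(3^n+1)/2$ segments in the worst case. For nonconvex penalties, Yukawa and Amari [17] study $\ell_p$ regularization paths with $p$ fixed, and Wang, Xu and Tang [16] give a system whose $\ell_{1/2}$ minimizer is denser than its $\ell_1$ minimizer. These works do not determine the growth of the path in the smoothing parameter, or its dependence on $\phi$.

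Our construction borrows three ideas. Representing vertices by polynomials with prescribed roots comes from cyclic polytopes [7]. Placing exponentially many vertices over a parabola is done with deformed products in [2]. Keeping the most popular level of a quantized quadratic goes back to Behrend [3]. What lets us approach the total number of vertices is the step approximation itself: large components make all nondegenerate basic solutions almost tie, and two further components can then choose among them.

Section 2 treats functions of power type. Section 3 proves the principal result and applies it to linear programs, complementarity problems and the exactness of smoothing. Section 4 shows that, if $\phi$ is not of power type, the path can contain every vertex of any simple polytope after a suitable embedding.

### 1.1 Notation

A prime denotes transposition, $e$ is a vector of ones, and $[N]=\{1,\dots,N\}$. The support of a vector is the set of indices of its nonzero components. We write

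$$S(A,b)=\{x\mid Ax=b\},\qquad S_+(A,b)=\{x\mid Ax=b,\ x\ge0\}.$$

A point of $S(A,b)$ is *basic* if the columns of $A$ in its support are linearly independent. Equivalently, no other point of $S(A,b)$ has its support contained in that support. There are at most $\binom nm$ basic points, where $m$ is the rank of $A$.

Every smoothing function is nondecreasing, and it is positive on $(0,\infty)$. Hence $F_\alpha$ is concave on each closed orthant, and $0\le F_\alpha\le n$.

We use the Upper Bound Theorem [13] in the following form. A polytope of dimension $d\ge1$ with at most $N$ facets has at most

$$U(N,d)=\binom{N-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{N-1-\lfloor d/2\rfloor}{\lceil d/2\rceil-1}$$

vertices. For $N>d\ge2$, equality holds for the polar of a cyclic polytope, which is simple. We have

$$U(N,d)\le 2G(N),\qquad G(N):=\max_k\binom{N-k}{k}=\Theta(\rho^N/\sqrt N). \tag{4}$$

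The estimate of $G$ follows from Stirling's formula, the maximum occurring near $k=N(5-\sqrt5)/10$.

## 2 Short Smoothing Paths

We begin with two lemmas that rest on the same decomposition. Let $S$ be polyhedral, let $x\in S$, and let $O$ be a closed orthant containing $x$. Since $S\cap O$ contains no line, we can write $x=\sum_k\lambda_kv^k+r$. Here the $v^k$ are vertices of $S\cap O$, the $\lambda_k$ are positive with sum one, and $r\in O$ is a recession direction of $S\cap O$. Monotonicity and concavity of $\phi$ give

$$F_\alpha(x)\ \ge\ F_\alpha(x-r)\ \ge\ \sum_k\lambda_kF_\alpha(v^k). \tag{5}$$

The vertices of $S$ itself would not suffice, as $S=[-1,1]$ shows.

The first lemma is the penalty argument of [11], in a form that is uniform in $\alpha$.

**Lemma 2.1 Reduction to the Solution Set** *Let $\phi$ be a smoothing function and let $\bar S$ be the solution set of (1). There is $\beta_0>0$ such that, for all $\beta\in(0,\beta_0)$ and all $\alpha>0$, the solutions of (2) are exactly the minimizers of $F_\alpha$ on $\bar S$.*

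**Proof** Let $V$ be the finite set of all vertices of the sets $S\cap O$. A concave function that is bounded below on a ray is nondecreasing along it, so (5) also holds with $f$ in place of $F_\alpha$. Hence both (1) and (2) have solutions in $V$.

Choose $\beta_0$ so that $f(v)>\min_Sf+n\beta_0$ for all $v\in V\setminus\bar S$. For $\beta<\beta_0$, every solution of (2) in $V$ then lies in $\bar S$. Now let $x$ be any solution of (2). All the $v^k$ in its decomposition solve (2), and (5) holds with equality for both $f$ and $F_\alpha$. Thus $f(x)=\sum_k\lambda_kf(v^k)=\min_Sf$. So all solutions of (2) lie in $\bar S$, where $f$ is constant. $\diamondsuit$

**Lemma 2.2 Comparison of Basic Points** *Let $\phi$ be a smoothing function. A unique minimizer of $F_\alpha$ on $S(A,b)$ is basic. Conversely, if $\bar x$ is basic and $F_\alpha(\bar x)<F_\alpha(v)$ for every other basic point $v$, then $\bar x$ is the unique minimizer of $F_\alpha$ on $S(A,b)$.*

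**Proof** A nonbasic point is the midpoint of a segment of $S(A,b)$ that lies in one orthant. By concavity it cannot be a unique minimizer.

For the converse, the vertices of $S(A,b)\cap O$ are basic. By (5), any feasible $x$ with $F_\alpha(x)\le F_\alpha(\bar x)$ has the form $\bar x+r$, where $Ar=0$ and $r$ lies in a common orthant with $\bar x$. A nonzero component of $r$ outside the support of $\bar x$ would strictly increase $F_\alpha$. So the support of $r$ lies in that of $\bar x$, and $r=0$ because $\bar x$ is basic. $\diamondsuit$

The short side of the dichotomy extends the representation of the capped $\ell_1$ penalty as a minimum of trimmed norms [4].

**Theorem 2.3 Paths of Power Type** *Let $\phi$ have the form (3) and let $X\subset R^n$ be arbitrary. There is a set of at most $\binom{n+\nu-1}{\nu-1}$ points that contains a minimizer of $F_\alpha$ on $X$ for every $\alpha>0$ for which a minimizer exists. In particular, $|\Pi(X)|\le\binom{n+\nu-1}{\nu-1}$.*

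**Proof** For $\pi\in[\nu]^n$ put $\gamma(\pi)=\sum_j\gamma_{\pi_j}$ and $\sigma(\pi,x)=\sum_j\sigma_{\pi_j}|x_j|^p$. Minimizing $F_\alpha$ on $X$ is the same as minimizing $\gamma(\pi)+\alpha^p\sigma(\pi,x)$ over all pairs $(\pi,x)$ with $x\in X$.

The number $\gamma(\pi)$ depends only on how often each index occurs in $\pi$, so it takes at most $\binom{n+\nu-1}{\nu-1}$ values. An optimal pair minimizes $\sigma$ among all pairs with the same value of $\gamma$, and this subproblem does not involve $\alpha$. It suffices to keep one solution of each solvable subproblem. $\diamondsuit$

For example, take $\phi(t)=\min\{t,1\}$ and $\beta<\beta_0$. For any polyhedral concave program, at most $n+1$ points then suffice to solve (2) for all $\alpha$.

## 3 Long Smoothing Paths

Three lemmas prepare the construction. The first isolates the only consequence of not being of power type that we need. Let $D$ be the open set of $t>0$ near which $\phi$ is twice continuously differentiable and at which $\phi'(t)>0$.

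**Lemma 3.1 A Varying Ratio of Slopes** *Let $\phi$ be a smoothing function that is not of power type. There are rationals $a_1,a_2>0$ and an interval $I=[\underline\alpha,\bar\alpha]$, with $0<\underline\alpha<\bar\alpha$, such that $\alpha a_1,\alpha a_2\in D$ for all $\alpha\in I$ and*

$$\tau(\alpha):=\phi'(\alpha a_2)/\phi'(\alpha a_1)$$

*is continuous and strictly monotone on $I$.*

**Proof** The set $D$ is an interval $(0,T)$, with $T\le\infty$, from which finitely many points have been removed. Also $\phi=1$ on $[T,\infty)$. Define the continuous function $E(t)=t\phi''(t)/\phi'(t)$ on $D$.

Suppose that $E$ is a constant $p-1$. On each component of $D$, the derivative $\phi'(t)$ is then a positive multiple of $t^{p-1}$. Concavity gives $p\le1$, and boundedness near zero gives $p>0$. Thus $\phi(s^{1/p})$ is a continuous piecewise linear function of $s$. Its slopes are nonincreasing, because $\phi'$ can only jump downward. It is therefore the minimum of its pieces, and (3) holds, contrary to assumption.

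Hence there are rationals $a_1,a_2\in D$ with $E(a_1)\ne E(a_2)$. Since $\tau'(1)/\tau(1)=E(a_2)-E(a_1)\neq0$, a short interval around $1$ serves as $I$. $\diamondsuit$

The next lemma shows that two components suffice to select any point on an arc of a parabola.

**Lemma 3.2 Selection on a Parabola** *Let $\phi$ and $I$ be as in Lemma 3.1. There are constants $\theta,\kappa>0$ and polynomials with rational coefficients*

$$Y(u)=Y_0+Y_1u+Y_2u^2\quad(Y_2>0),\qquad Z(u)=Z_0+Z_1u,$$

*both positive on $[-1,1]$, such that $g_\alpha(u):=\phi(\alpha Y(u))+\phi(\alpha Z(u))$ has the following properties.*

*(a) For each $v\in[-1,1]$ there is $\alpha\in I$ such that $g_\alpha(u)\ge g_\alpha(v)+\kappa(u-v)^2$ for all $u\in[-1,1]$.*

*(b) For all $\alpha\in I$ and $u,v\in[-1,1]$, we have $g_\alpha(v)\le1+\phi(\alpha Z(u))-2\theta$. In particular, $g_\alpha(v)\le2-2\theta$.*

**Proof** Let $J$ be a compact interval with distinct rational endpoints in the interior of $\tau(I)$. By an affine change of variable, it suffices to prove the lemma with $J$ in place of $[-1,1]$.

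Put $Y(u)=a_1+\eta u^2$ and $Z(u)=a_2-2\eta u$, with $\eta>0$ rational. For small $\eta$ and $(\alpha,u)\in I\times J$, the numbers $\alpha Y(u)$ and $\alpha Z(u)$ stay in a fixed compact subset of $D$. As $\eta\to0$, uniformly on $I\times J$,

$$\frac{g_\alpha'(u)}{2\alpha\eta}=u\phi'(\alpha Y)-\phi'(\alpha Z)\ \longrightarrow\ \phi'(\alpha a_1)\,(u-\tau(\alpha)),$$

$$\frac{g_\alpha''(u)}{2\alpha\eta}=\phi'(\alpha Y)+2\alpha\eta\big(u^2\phi''(\alpha Y)+\phi''(\alpha Z)\big)\ \longrightarrow\ \phi'(\alpha a_1)>0.$$

For a sufficiently small fixed $\eta$, the second limit gives $g_\alpha''\ge2\kappa$ on $I\times J$ for some $\kappa>0$. The first shows that, for every $v\in J$, the number $g'_\alpha(v)$ has opposite signs at the two endpoints of $I$. It therefore vanishes for some $\alpha\in I$, which proves (a).

Finally, $g_\alpha(v)-\phi(\alpha Z(u))$ tends uniformly to $\phi(\alpha a_1)$, and $\phi(\alpha a_1)\le\phi(\bar\alpha a_1)<1$. So (b) holds for small $\eta$ with $\theta=(1-\phi(\bar\alpha a_1))/3$. $\diamondsuit$

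We also need numbers $t_i$ whose subset sums are all different, although the subset sums of $t_i+\varepsilon t_i^2$ cluster at only polynomially many values.

**Lemma 3.3 Choice of Nodes** *Let $N\ge2$, $0<\varepsilon\le(4N)^{-N-2}$ and $\zeta>0$. There are rationals $t_1<\dots<t_N$, each with $O(N\log\frac1\varepsilon+|\log\zeta|)$ bits, such that*

$$0\le i-t_i\le\frac1{2N},\qquad |t_i+\varepsilon t_i^2-i|\le\zeta\qquad(i\in[N]), \tag{6}$$

*and such that the sums $\sum_{i\in B}t_i$ for different sets $B\subset[N]$ differ by at least $\varepsilon^N$.*

**Proof** The positive root of $t+\varepsilon t^2=i$ is

$$\bar t_i=\sum_{k\ge0}C_k(-\varepsilon)^k\,i^{k+1},$$

where the Catalan numbers $C_k$ satisfy $1\le C_k\le4^k$. Let $\chi\in\{-1,0,1\}^N$ be nonzero, and put $m_k=\sum_i\chi_i\,i^{k+1}$. The $m_k$ are integers with $|m_k|\le N^{k+2}$. By nonsingularity of the Vandermonde matrix, the least $k$ with $m_k\ne0$ is at most $N-1$.

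In the series for $\sum_i\chi_i\bar t_i$, the term with this index $k$ has absolute value at least $\varepsilon^k$. The later terms total at most

$$N^2\sum_{l>k}(4\varepsilon N)^l\le2N^2(4\varepsilon N)^{k+1}\le\varepsilon^k/8 .$$

Hence $|\sum_i\chi_i\bar t_i|\ge\frac78\varepsilon^{N-1}$.

Round each $\bar t_i$ down to a dyadic rational $t_i$, with error at most $\min\{\zeta/2,\varepsilon^N\}$. The signed sum changes by at most $N\varepsilon^N\le\varepsilon^{N-1}/8$, which gives the stated separation. The first part of (6) follows from $0\le i-\bar t_i\le\varepsilon N^2$. The second follows because $t+\varepsilon t^2$ has slope at most $2$ on $[0,N]$. $\diamondsuit$

We now construct the linear system. Its solutions correspond to monic polynomials, and the path visits those whose roots are nodes with a prescribed index sum.

**Theorem 3.4 A Path Through All Zero Sets with a Given Sum** *Let $\phi$ be a smoothing function that is not of power type. Let $2\le d\le N$ and $0\le c\le N^2$ be integers, and let*

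$$\mathcal B=\Big\{B\subset[N]\ \Big|\ |B|=d,\ \sum_{i\in B}i=c\Big\}.$$

*There is a rational system $Ax=b$ in $N+2$ variables, with a solution set of dimension $d$, such that for every $B\in\mathcal B$ the path $\Pi(S(A,b))$ contains a point $x^B$ whose zero components are exactly those in $B$. If $B$ is a disjoint union of pairs $\{i,i+1\}$, then $x^B\ge0$.*

*For fixed $\phi$ with $1-\phi(t)=O(t^{-s})$ as $t\to\infty$ for some $s>0$, the encoding length of $(A,b)$ can be taken polynomial in $N$.*

**Proof** *Constants.* Take $I,Y,Z,\theta,\kappa$ from Lemma 3.2. Put $C=|Y_0|+|Y_1|+4Y_2$, and choose $K>0$ with $\phi(\underline\alpha K)\ge1-\theta$. Let $\varepsilon$ be the largest reciprocal of a positive integer such that

$$\varepsilon\le(4N)^{-N-2},\qquad \frac{Y_2}{2\varepsilon N^4}\ge C+K. \tag{7}$$

Put

$$\mu=\tfrac14\min\{\theta,\ \kappa\varepsilon^{2N}/N^4\}.$$

Choose $\zeta>0$ so small that, for all $\alpha\in I$ and $u\in[-1,1]$,

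$$|y-Y(u)|\le Y_2\zeta/\varepsilon\quad\Longrightarrow\quad y>0\ \text{ and }\ |\phi(\alpha y)-\phi(\alpha Y(u))|\le\mu. \tag{8}$$

Take the nodes $t_1,\dots,t_N$ from Lemma 3.3.

*The system.* Let $P$ be a real monic polynomial of degree $d$, with complex roots $r_1,\dots,r_d$. Define

$$u=\frac{\sum_kr_k-c}{N^2},\qquad y=Y(u)+\frac{Y_2}{\varepsilon N^4}\Big(c-\sum_k(r_k+\varepsilon r_k^2)\Big),\qquad z=Z(u). \tag{9}$$

The quantities $u$ and $z$ are affine in the coefficients of $P$. So is $y$, because

$$y=Y_0+Y_1u+Y_2w-\frac{Y_2}{\varepsilon N^2}\,u, \tag{10}$$

where

$$w:=u^2-\frac{\sum_kr_k^2}{N^4}=\frac{2\sum_{k<l}r_kr_l-2c\sum_kr_k+c^2}{N^4}.$$

For a positive integer $W$ put

$$x(P)=\big(WP(t_1),\dots,WP(t_N),\,y,\,z\big).$$

This map is affine, rational and injective. Its image is therefore a set $S(A,b)$ of dimension $d$, with $A$ and $b$ rational.

Call $P$ basic if $x(P)$ is basic. Supports do not depend on $W$, so neither does the finite set of basic polynomials. We can thus choose $W$ so that

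$$\phi\big(\underline\alpha W|P(t_j)|\big)\ge1-\mu/N\quad\text{whenever $P$ is basic and }P(t_j)\ne0. \tag{11}$$

*An estimate for $y$.* We claim that

$$P\text{ vanishes at }d-1\text{ or more nodes and }|u|\ge\frac1{2N^2}\quad\Longrightarrow\quad|y|\ge K. \tag{12}$$

Let $H$ index $d-1$ of these nodes, and put $h=(c-\sum_{i\in H}t_i)/N^2\in[-1,1]$. The remaining root of $P$ is $N^2(u+h)$, so

$$w=-2uh-h^2-N^{-4}\sum_{i\in H}t_i^2,\qquad |w|\le2|u|+2 .$$

The first three terms of (10) therefore total at most $C\max\{1,|u|\}$ in absolute value. Since $|u|\ge\max\{1,|u|\}/(2N^2)$, the last term has absolute value at least $(C+K)\max\{1,|u|\}$ by (7). This proves (12).

*The points on the path.* For any $d$-element set $B\subset[N]$, let $P_B(t)=\prod_{i\in B}(t-t_i)$, and let $u_B,y_B$ be its values in (9). The polynomial $P_B$ is basic, because its zeros determine it. Also $|u_B|\le1$, so $Z(u_B)>0$. There are two possibilities.

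- If $B\notin\mathcal B$, then (6) gives $|u_B|\ge1/(2N^2)$, so $|y_B|\ge K$ by (12).
- If $B\in\mathcal B$, then (6) and (9) give $|y_B-Y(u_B)|\le Y_2\zeta/\varepsilon$, so (8) applies.

For $B\in\mathcal B$ put $x^B=x(P_B)$. Its last two components are positive, so its zero set is $B$. If $B$ consists of adjacent pairs, then $x^B\ge0$, because $(t_j-t_i)(t_j-t_{i+1})\ge0$ for all $j$.

*Optimality.* Fix $B\in\mathcal B$. Take $\alpha\in I$ from Lemma 3.2(a) with $v=u_B$, and write $g=g_\alpha(u_B)$. By (8),

$$F_\alpha(x^B)\le N-d+g+\mu .$$

Let $P\ne P_B$ be basic, and suppose that it vanishes at exactly $d-l$ nodes. By (11),

$$F_\alpha(x(P))\ge N-d-\mu+\Gamma,\qquad\Gamma:=l+\phi(\alpha|y|)+\phi(\alpha|z|).$$

We show that $\Gamma\ge g+3\mu$. The first four of the following cases use Lemma 3.2(b) and $\theta\ge4\mu$.

1. If $l\ge2$, then $\Gamma\ge2\ge g+2\theta$.
2. If $l=1$ and $|u|\le1$, then $\Gamma\ge1+\phi(\alpha Z(u))\ge g+2\theta$.
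3. If $l=1$ and $|u|>1$, then (12) gives $\Gamma\ge2-\theta\ge g+\theta$.
4. If $l=0$ and $P=P_{\tilde B}$ with $\tilde B\notin\mathcal B$, then $\Gamma\ge1-\theta+\phi(\alpha Z(u_{\tilde B}))\ge g+\theta$.
5. If $l=0$ and $P=P_{\tilde B}$ with $\tilde B\in\mathcal B$, then $|u_{\tilde B}-u_B|\ge\varepsilon^N/N^2$ by Lemma 3.3. By (8) and Lemma 3.2(a), $\Gamma\ge g_\alpha(u_{\tilde B})-\mu\ge g+3\mu$.

Consequently,

$$F_\alpha(x(P))\ge F_\alpha(x^B)+\mu\quad\text{for every basic }P\ne P_B. \tag{13}$$

By Lemma 2.2, $x^B$ is the unique minimizer of $F_\alpha$ on $S(A,b)$.

*Encoding length.* For fixed $\phi$ we have $\log(1/\varepsilon)=O(N\log N)$ and $\log(1/\mu)=O(N^2\log N)$. Since $\phi$ is Lipschitz away from zero, (8) can be met with $\log(1/\zeta)=O(N^2\log N)$. The nodes thus have polynomial length.

The coefficients of a basic polynomial solve a nonsingular linear system of polynomial length that does not involve $W$. By Cramer's rule, each nonzero $|P(t_j)|$ in (11) is at least $2^{-\mathrm{poly}(N)}$. The decay assumption on $1-\phi$ then allows $W=2^{\mathrm{poly}(N)}$. Gaussian elimination produces $(A,b)$ of polynomial length. $\diamondsuit$

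A good choice of $c$ now gives our principal result.

**Theorem 3.5 Dichotomy for Smoothing Paths** *Let $\phi$ be a smoothing function.*

*(a) If $\phi$ is of power type with $\nu$ pieces, then $L(n)$ and $L_+(n)$ are at most $\binom{n+\nu-1}{\nu-1}$.*

*(b) Otherwise, for all $n\ge6$ and with absolute constants $c_1,c_2>0$,*

$$c_1\frac{2^n}{n^2}\le L(n)\le c_2\frac{2^n}{\sqrt n},\qquad c_1\frac{\rho^n}{n^2}\le L_+(n)\le c_2\frac{\rho^n}{\sqrt n}.$$

**Proof** Part (a) is contained in Theorem 2.3.

For the upper bounds in (b), Lemma 2.2 gives $L(n)\le\binom n{\lfloor n/2\rfloor}$. A unique minimizer of a concave function on $S_+(A,b)$ is a vertex. For large $R$, all these vertices are also vertices of the polytope $S_+(A,b)\cap\{x\mid e'x\le R\}$, which has at most $n+1$ facets. Hence $L_+(n)\le2G(n+1)$, and (4) applies.

For the lower bounds put $N=n-2$. The sum of a uniformly random $k$-element subset of $[m]$, where $m\le N$, has variance

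$$k(m-k)(m+1)/12\le N^3/24 .$$

By Chebyshev's inequality, it lies within $N^{3/2}/2$ of its mean with probability at least $5/6$. This range contains at most $N^{3/2}+1$ integers. Some value of the sum therefore has probability at least $1/(2N^{3/2})$.

First take $m=N$ and $k=d=\lfloor N/2\rfloor$. With the most frequent sum as $c$, Theorem 3.4 gives

$$L(n)\ge\binom N{\lfloor N/2\rfloor}\Big/(2N^{3/2}).$$

Next take $k\ge1$ attaining $G(N)$, and put $d=2k$ and $m=N-k$. A subset $j_1<\dots<j_k$ of $[N-k]$ determines the disjoint pairs $\{j_l+l-1,\ j_l+l\}\subset[N]$, $l\in[k]$. Different subsets give different unions of pairs, and the union has sum $2\sum_lj_l+k^2$. For a suitable $c$, the family $\mathcal B$ thus contains at least $G(N)/(2N^{3/2})$ such unions.

The corresponding points $x^B$ are nonnegative, so they remain unique minimizers on $S_+(A,b)$. Stirling's formula and (4) complete the proof. $\diamondsuit$

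For the exponential, the systems giving these lower bounds have polynomial encoding length, by the last part of Theorem 3.4.

We turn to the two applications considered in [11]. A solvable linear complementarity problem $0\le x\perp Mx+q\ge0$ is the instance of (1) with

$$f(x)=\sum_j\min\{x_j,(Mx+q)_j\},\qquad S=\{x\mid x\ge0,\ Mx+q\ge0\}.$$

It is *monotone* if $M$ is positive semidefinite.

**Corollary 3.6 Linear Programs and Monotone Linear Complementarity Problems** *Let $\phi$ be a smoothing function that is not of power type, and let $n\ge6$. There are a linear program in $n$ nonnegative variables and a monotone linear complementarity problem of order $n$ for each of which (2), for every sufficiently small $\beta>0$, has $\Omega(\rho^n/n^2)$ different unique solutions as $\alpha$ varies. For every solvable monotone linear complementarity problem of order $n$ and every sufficiently small $\beta>0$, this number is $O(\rho^n/\sqrt n)$.*

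**Proof** By Lemma 2.1, only the solution set of (1) matters. Take the set $S_+(A,b)$ from the proof of Theorem 3.5. It is the solution set of a linear program with zero objective. It is also the solution set of the complementarity problem with $M=A'A$ and $q=-A'b$, which expresses optimality for $\min_{x\ge0}\|Ax-b\|_2^2$.

For the upper bound, let $x$ and $\tilde x$ solve a monotone problem, and put $w=Mx+q$ and $\tilde w=M\tilde x+q$. Then

$$0\le(x-\tilde x)'(w-\tilde w)=-x'\tilde w-\tilde x'w,$$

so $x'\tilde w=0$. For each $j$, therefore, either $x_j$ or $w_j$ vanishes on the whole solution set. That set is thus described by equations and at most $n$ inequalities, and it lies in the nonnegative orthant. The vertex count in the proof of Theorem 3.5 applies. $\diamondsuit$

With one more variable, the changes along the path also affect sparsity.

**Corollary 3.7 Alternation of Exactness** *Let $\phi$ be a smoothing function that is not of power type. For all large $n$ there are a set $X=S(A,b)\subset R^n$ and parameters $\alpha_1<\dots<\alpha_{2T}$, with $T=\Omega(2^n/n^3)$, such that each $F_{\alpha_i}$ has a unique minimizer on $X$, and this minimizer has minimum support in $X$ if and only if $i$ is odd. The same holds for a set $X=S_+(A,b)$ with $T=\Omega(\rho^n/n^3)$.*

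**Proof** Use Theorem 3.4 with $N=n-3$. We first note that no $x(P)$ has more than $d$ zero components. If $P$ vanishes at $d$ nodes, then $y$ and $z$ are nonzero. If it vanishes at $d-1$ nodes, then $z=0$ forces $|u|>1$, and hence $y\ne0$ by (12). With fewer nodes the claim is clear.

Order the sets $B$ counted in either lower bound of Theorem 3.5 by their parameters $\alpha$. At each step some index leaves $B$, so one index $j$ leaves in at least a fraction $1/N$ of the steps.

Append to $x(P)$ the component $\delta P(t_j)$, with $\delta>0$ so small that $\phi(\bar\alpha\delta|P_B(t_j)|)<\mu$ for all $B\in\mathcal B$. The basic polynomials are unchanged. By (13) and Lemma 2.2, each $P_B$ remains uniquely optimal at its parameter.

No point now has more than $d+1$ zeros, and the point given by $P_B$ has that many exactly when $j\in B$. The steps at which $j$ leaves are disjoint, and their endpoints give the required parameters. $\diamondsuit$

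## 4 Paths Through Every Vertex of a Simple Polytope

Section 3 is economical in the number of variables but uses special polyhedra. With quadratically many variables, any simple polytope will do, and no vertex is missed. We write a square as a weighted sum of products of zero-one quantities, a device also used in [12].

**Theorem 4.1 Embedding of Simple Polytopes** *Let $\phi$ be a smoothing function that is not of power type, and let $Q$ be a simple polytope of dimension $d\geq 1$ with $N$ facets. Then $Q$ is affinely isomorphic to a set $X=S_+(A,b)\subset R^{N^2+2N}$ for which $\Pi(X)$ is the set of all vertices of $X$.*

**Proof** Write $Q=\{v\in R^d\mid h_i(v)\ge0,\ i\in[N]\}$ with affine $h_i$. For a vertex $v$, the set $B(v)=\{i\mid h_i(v)=0\}$ has exactly $d$ elements.

Take $a_1,a_2,I,\tau$ from Lemma 3.1. Choose $\omega_1,\dots,\omega_N$ so that the numbers $u_v=\sum_{i\in B(v)}\omega_i$ are distinct and lie in $\tau(I)$. This requires only a point of an open box that avoids finitely many hyperplanes. For each vertex $v$ choose $\alpha_v\in I$ with $\tau(\alpha_v)=u_v$.

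For small $\eta>0$ and large $W$, let $x(v)$ have the components

$$Wh_i(v),\qquad a_2-2\eta\omega_i+Wh_i(v),\qquad a_1+\eta\omega_i\omega_j+W\big(h_i(v)+h_j(v)\big)\qquad(i,j\in[N]).$$

This affine map is injective on $R^d$, and $x(v)\ge0$ exactly when $v\in Q$. So $X=x(Q)$ has the form $S_+(A,b)$.

Fix a vertex $v$ and let $W\to\infty$. The number of components that tend to infinity is the same for every vertex. Up to this common number, $F_\alpha(x(v))$ tends to

$$\sum_{i,j\in B(v)}\phi\big(\alpha(a_1+\eta\omega_i\omega_j)\big)+\sum_{i\in B(v)}\phi\big(\alpha(a_2-2\eta\omega_i)\big).$$

As $\eta\to0$, this expression equals

$$d^2\phi(\alpha a_1)+d\,\phi(\alpha a_2)+\eta\,\alpha\,\phi'(\alpha a_1)\big(u_v^2-2\tau(\alpha)u_v\big)+o(\eta).$$

At $\alpha=\alpha_v$, the coefficient of $\eta$ is strictly smaller for $v$ than for any other vertex. There are finitely many such comparisons, so they all hold for $F_{\alpha_v}$ itself if we first fix $\eta$ small and then $W$ large. By concavity, $x(v)$ is the unique minimizer of $F_{\alpha_v}$ on $X$, and no point other than a vertex can be a unique minimizer. $\diamondsuit$

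Taking $Q$ polar to a cyclic polytope shows that the bound $U(N,d)$ is attained exactly, for all $N>d\ge2$, by a path on a $d$-dimensional polytope with $N$ facets in a nonnegative orthant.

## 5 Summary & Conclusion

We have classified smoothing functions by the worst-case number of unique global minimizers that they produce as the smoothing parameter varies. Functions of power type give polynomially many on any set. Every other smoothing function, including the exponential of [11], can produce within a factor $O(n^{3/2})$ of the largest possible number of basic solutions or vertices. The exponential growth rate is exactly $2$ for linear equations, and exactly the golden ratio for their nonnegative solutions and for monotone linear complementarity problems.

The lower bounds concern exact global minimizers and rely on very small differences in objective value. They do not bound the work needed to find approximate minimizers or stationary points. We have not closed the factor $n^{3/2}$ or determined the best degree in Theorem 2.3. Unbounded penalties such as $\log(1+t)$ also remain to be treated, since their large components do not produce the ties used here.
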